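\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The flow network method and cuts of least capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Given a finite network with nonnegative integer capacities, the flow network method compares two vertices through the maximum flow values from each of them to the other. The main theorem about the method says that the resulting relation is complete and quasi-transitive. We prove it in one paragraph, by looking at a cut of least capacity among those which split three given vertices. The argument needs no case distinction and no auxiliary result besides the Maxflow-Mincut Theorem, whose classical proof is included. We also give short proofs of the characterization of complete and quasi-transitive relations due to Bubboloni and Gori, and of their theorem that the flow and the Borda methods agree on balanced networks and on networks where the capacity of an arc depends only on its start vertex or only on its end vertex.
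\end{abstract}
\vspace{4mm}

\noindent \textbf{Keywords:} Network, maximum flow, minimum cut, quasi-transitive relation, ranking problem, Borda method.

\section{Introduction}

Three clubs $\textsc{a}$, $\textsc{b}$ and $\textsc{c}$ want to draw up a ranking after a summer of friendly matches. Their results are collected in the table below, whose first row says that $\textsc{a}$ beat $\textsc{b}$ four times and lost to it once.
\[
\begin{array}{|c||c|c||c|}
\hline
\textsc{a} & 4 & 1 &\textsc{b}\\
\hline
\textsc{b} & 3 & 0 &\textsc{c}\\
\hline
\textsc{c} & 1 & 0 &\textsc{a}\\
\hline
\end{array}
\]
Direct comparisons are of no help, since they form a cycle. The {\it flow network method} of Gvozdik (1987) and Belkin and Gvozdik (1989) takes indirect wins into account as well. It regards the number of wins of $x$ over $y$ as the capacity of an arc from $x$ to $y$, computes the maximum flow value $\varphi_{xy}$ from $x$ to $y$, and declares $x$ better than $y$ when $\varphi_{xy}>\varphi_{yx}$.

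Those values can be read off from the groups of clubs. Call capacity of a group the number of matches its members won against outsiders. In our example the capacities are
\[
\begin{array}{|c|c|c|c|c|c|}
\hline
\{\textsc{a}\} & \{\textsc{b}\} & \{\textsc{c}\} & \{\textsc{a},\textsc{b}\} & \{\textsc{a},\textsc{c}\} & \{\textsc{b},\textsc{c}\}\\
\hline
4 & 4 & 1 & 3 & 4 & 2\\
\hline
\end{array}
\]
By the Maxflow-Mincut Theorem, $\varphi_{xy}$ is the least capacity of a group containing $x$ but not $y$. Thus $\varphi_{\textsc{ab}}=4>2=\varphi_{\textsc{ba}}$ and $\varphi_{\textsc{bc}}=3>1=\varphi_{\textsc{cb}}$. These two verdicts already determine the third one. Indeed, by the first verdict, a group of least capacity in the table cannot contain $\textsc{a}$ without $\textsc{b}$. By the second one, it cannot contain $\textsc{b}$ without $\textsc{c}$. So every such group contains $\textsc{c}$ and misses $\textsc{a}$, and that makes $\textsc{a}$ better than $\textsc{c}$.

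\vspace{3mm}

The purpose of this paper is to show that the same reasoning proves, for every finite network with nonnegative integer capacities, that the outcome of the method is complete and quasi-transitive (Theorem \ref{main}). This is the fundamental theorem in the study of the method by Bubboloni and Gori (2018, Theorem 3), who attribute it to Belkin and Gvozdik (1989, Lemma 2).\footnote{We follow the numbering of the arXiv version of Bubboloni and Gori (2018). We have not seen the two papers in Russian. We rely on Bubboloni and Gori for their content, and our comparison of proofs does not cover them.} It is the reason why the method always provides winners and rankings.

The proof of Bubboloni and Gori has two stages. First, from the Maxflow-Mincut Theorem they derive the inequality of Gomory and Hu (1961),
\begin{equation}\label{GH}
\varphi_{xz}\ge\min\{\varphi_{xy},\varphi_{yz}\},
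\end{equation}
by distinguishing on which side of a cut $y$ lies. Then, following Schulze (2011), they show that any function satisfying \eqref{GH} induces a quasi-transitive relation. That stage excludes the possibility $x=z$, uses three instances of \eqref{GH}, and splits into two cases according to which of $\varphi_{xy}$ and $\varphi_{yz}$ is larger. Camps et al. (2012, Theorem 4.3) give a more compact version of it, with the same two cases. In the theory of fuzzy relations, where \eqref{GH} is called max-min transitivity, the second stage goes back to Orlovsky (1978). It can also be phrased through the level sets of $\varphi$, which are transitive because of \eqref{GH}. Our proof replaces both stages by one minimal choice. It does not use \eqref{GH} and never compares $\varphi_{xy}$ with $\varphi_{yz}$.

Two earlier ideas are close to ours. Examining a cheapest cut among those which split a set of terminals is a familiar device for undirected networks, and Hassin (1988) and Cheng and Hu (1991) study multiterminal cuts with arbitrary costs. In that setting a cut has no direction, while here its direction carries all the information. Moreover, the flow relation can be recognized as an instance of the DiscriMin relation of decision theory (Dubois et al., 1996; Fortemps and Pirlot, 2004), whose strict part is known to be transitive.\footnote{DiscriMin compares two vectors through their minima over the coordinates where they differ. Associate with a vertex $x$ the vector, indexed by the nonempty proper sets $S$ of vertices, whose entry is the capacity of $S$ if $x\in S$ and a fixed large number otherwise. For distinct $x$ and $y$, the two minima are $\varphi_{xy}$ and $\varphi_{yx}$.} No result from those papers is used below.

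Section \ref{sec-net} contains the definitions and the classical proof of the Maxflow-Mincut Theorem. The main theorem is proved in Section \ref{sec-main}. The last two sections are not needed for it, and shorten the proofs of two further theorems of Bubboloni and Gori. In Section \ref{sec-char} we characterize the complete and quasi-transitive relations on a finite set (Theorem \ref{char}). In Section \ref{sec-borda} we show that the flow, the Borda and the dual Borda methods agree on balanced networks and on certain networks whose capacities are determined by weights on the vertices (Theorem \ref{borda}). The statements are known, and our contribution lies in the proofs.

\section{Networks and relations}\label{sec-net}

Throughout the paper, $V$ is a finite set with $n\ge 2$ elements, $\Delta=\{(x,x):x\in V\}$, $A=V^2\setminus\Delta$, and $\mathbb{N}_0$ is the set of nonnegative integers. A {\it network} is a triple $N=(V,A,c)$ with $c:A\to\mathbb{N}_0$. We write $\mathcal{N}$ for the set of networks on $V$.

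Fix $N=(V,A,c)\in\mathcal{N}$ and $(s,t)\in A$. Given $f:A\to\mathbb{N}_0$ and $u\in V$, put
\[
e_f(u)=\sum_{v\in V\setminus\{u\}}\big(f(u,v)-f(v,u)\big).
\]
We call $f$ a {\it flow} from $s$ to $t$ if $f\le c$ and $e_f(u)=0$ for all $u\in V\setminus\{s,t\}$. Its value is $e_f(s)$. There are finitely many flows and the zero function is one of them, so there is a {\it maximum flow value}, denoted by $\varphi_{st}$. The {\it capacity} of a nonempty proper subset $S$ of $V$ is
\[
c(S)=\sum_{u\in S,\,v\notin S}c(u,v),
\]
and $S$ is a {\it cut} from $s$ to $t$ if $s\in S$ and $t\notin S$.

The only fact about flows that we need is the Maxflow-Mincut Theorem. For completeness, we recall its usual proof (Ford and Fulkerson, 1962).

\begin{theorem}\label{mfmc}
Let $N\in\mathcal{N}$ and $(s,t)\in A$. Then $\varphi_{st}$ is the least capacity of a cut from $s$ to $t$.
\end{theorem}

\begin{proof}
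Let $f$ be a flow from $s$ to $t$ of value $\varphi_{st}$. For every cut $S$ from $s$ to $t$, we have
\begin{equation}\label{weak}
\varphi_{st}=\sum_{u\in S}e_f(u)=\sum_{u\in S,\,v\notin S}\big(f(u,v)-f(v,u)\big)\le c(S).
\end{equation}
Call $(u,v)\in A$ open if $f(u,v)<c(u,v)$ or $f(v,u)>0$. Let $S$ consist of $s$ and of the vertices reachable from $s$ along open arcs. If $t\in S$, take a path of open arcs from $s$ to $t$ without repeated vertices. For each of its arcs $(u,v)$, raise $f(u,v)$ by one if $f(u,v)<c(u,v)$, and lower $f(v,u)$ by one otherwise. That gives a flow of value $\varphi_{st}+1$, which is impossible. Hence $S$ is a cut from $s$ to $t$. No open arc leaves $S$, so equality holds in \eqref{weak}.
\end{proof}

Given a relation $R\subseteq V^2$, we write $x\succ_R y$ when $(x,y)\in R$ and $(y,x)\notin R$. The relation $R$ is {\it complete} if, for all $x,y\in V$, it contains $(x,y)$ or $(y,x)$. It is {\it quasi-transitive} if $\succ_R$ is transitive. We write $\mathbf{T}$ for the set of relations on $V$ having both properties. Every $\vartheta:A\to\mathbb{R}$ defines a complete relation
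\[
R(\vartheta)=\{(x,y)\in A:\vartheta(x,y)\ge\vartheta(y,x)\}\cup\Delta.
\]
The {\it flow network method} $\mathfrak{F}$ maps $N\in\mathcal{N}$ to $\mathfrak{F}(N)=R(\varphi)$, where $\varphi(x,y)=\varphi_{xy}$. We abbreviate $\succ_{\mathfrak{F}(N)}$ to $\succ_N$. Thus $x\succ_N y$ means that $x\neq y$ and $\varphi_{xy}>\varphi_{yx}$.

\section{Quasi-transitivity of the flow relation}\label{sec-main}

We can now prove the main theorem.

\begin{theorem}\label{main}
For every $N\in\mathcal{N}$, the relation $\mathfrak{F}(N)$ is complete and quasi-transitive.
\end{theorem}

\begin{proof}
Completeness holds by definition. Let $x\succ_N y$ and $y\succ_N z$. Among the subsets of $V$ containing some but not all of $x,y,z$ (for instance, $\{x\}$), let $S$ be any one of least capacity. Then $S$ is not a cut from $x$ to $y$, because $\varphi_{yx}<\varphi_{xy}$ and Theorem \ref{mfmc} would provide a cheaper cut from $y$ to $x$. For the same reason, $S$ is not a cut from $y$ to $z$. Thus
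\[
x\in S\ \Longrightarrow\ y\in S\ \Longrightarrow\ z\in S.
\]
As $S$ contains some but not all of $x,y,z$, we get $z\in S$ and $x\notin S$. So the least capacity is attained only by cuts from $z$ to $x$, and every cut from $x$ to $z$ has a larger one. By Theorem \ref{mfmc}, $\varphi_{xz}>\varphi_{zx}$, that is, $x\succ_N z$.
\end{proof}

Note that the formula defining $c(S)$ plays no role in this proof. Hence, if $w$ is any real function on the nonempty proper subsets of $V$ and $\vartheta(x,y)=\min\{w(S):x\in S,\ y\notin S\}$, the same words show that $R(\vartheta)\in\mathbf{T}$.

\section{Characterizing complete and quasi-transitive relations}\label{sec-char}

A function $\vartheta:A\to\mathbb{R}$ satisfies the {\it Gomory-Hu condition} if $\vartheta(x,z)\ge\min\{\vartheta(x,y),\vartheta(y,z)\}$ for all distinct $x,y,z\in V$. A minimal choice also removes the two cases from Schulze's argument about such functions (Bubboloni and Gori, 2018, Proposition 2).

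\begin{proposition}\label{six}
Let $\vartheta:A\to\mathbb{R}$ satisfy the Gomory-Hu condition. Then $R(\vartheta)\in\mathbf{T}$.
\end{proposition}

\begin{proof}
Put $R=R(\vartheta)$ and let $x\succ_R y\succ_R z$. Since $\succ_R$ is asymmetric, $x,y,z$ are distinct. Let $m$ be the least value of $\vartheta$ on the six arcs among them, and call such an arc heavy if its value exceeds $m$. The arcs $(x,y)$ and $(y,z)$ are heavy and, by the Gomory-Hu condition, so is $(x,z)$. If $(z,x)$ were heavy, that condition would make $(y,x)$ and $(z,y)$ heavy too, and no arc would have value $m$. Therefore $\vartheta(z,x)=m<\vartheta(x,z)$.
\end{proof}

The next theorem contains Proposition 6 and Theorem 7 of Bubboloni and Gori (2018). The network used in the proof is theirs.

\begin{theorem}\label{char}
Let $R\subseteq V^2$. The following facts are equivalent:
\begin{itemize}
\item[(i)] $R\in\mathbf{T}$;
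\item[(ii)] $R=R(\vartheta)$ for some $\vartheta:A\to\mathbb{R}$ satisfying the Gomory-Hu condition;
\item[(iii)] $R=\mathfrak{F}(N)$ for some $N\in\mathcal{N}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition \ref{six} and Theorem \ref{main}, each of $(ii)$ and $(iii)$ implies $(i)$. Assume $(i)$. As $R$ is complete, we have $R=R(\vartheta)$ whenever $\vartheta$ is a nonnegative function which is positive exactly on the pairs $(x,y)$ with $x\succ_R y$. Let $c$ be equal to $1$ on those pairs and to $0$ on the rest of $A$. The transitivity of $\succ_R$ gives the Gomory-Hu condition for $c$, and $(ii)$ follows.

Consider now $N=(V,A,c)$ and $(x,y)\in A$. If $x\succ_R y$, every cut from $x$ to $y$ has positive capacity. If not, $\{x\}\cup\{v\in V:x\succ_R v\}$ is a cut from $x$ to $y$, and its capacity is zero by transitivity. By Theorem \ref{mfmc}, $\varphi_{xy}>0$ if and only if $x\succ_R y$, and $(iii)$ follows.
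\end{proof}

\section{Comparison with the Borda and the dual Borda methods}\label{sec-borda}

Given $N=(V,A,c)\in\mathcal{N}$, the outdegree and the indegree of a vertex $x$ are $o(x)=c(\{x\})$ and $i(x)=c(V\setminus\{x\})$. The Borda and the dual Borda methods are defined by
\[
\mathfrak{B}(N)=\{(x,y)\in V^2:o(x)\ge o(y)\},\qquad
\widehat{\mathfrak{B}}(N)=\{(x,y)\in V^2:i(x)\le i(y)\}.
\]
Like Bubboloni and Gori, we exchange $x$ and $y$ in a cut. The saving comes from noticing that the two Borda methods correspond to the smallest and to the largest cut, and from computing $c(S)$ in closed form. For $(x,y)\in A$ and $U\subseteq V\setminus\{x,y\}$, put
\[
d_{xy}(U)=c(U\cup\{x\})-c(U\cup\{y\}).
\]

\begin{lemma}\label{sign}
Let $N\in\mathcal{N}$. Assume that, for every $(x,y)\in A$, the sign of $d_{xy}(U)$ (positive, zero or negative) does not depend on $U$. Then $\mathfrak{F}(N)=\mathfrak{B}(N)=\widehat{\mathfrak{B}}(N)$.
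\end{lemma}

\begin{proof}
By Theorem \ref{mfmc}, $\varphi_{xy}=\min_U c(U\cup\{x\})$ and $\varphi_{yx}=\min_U c(U\cup\{y\})$, so that $\varphi_{xy}-\varphi_{yx}$ has the common sign of the numbers $d_{xy}(U)$. Two of those numbers are $d_{xy}(\varnothing)=o(x)-o(y)$ and $d_{xy}(V\setminus\{x,y\})=i(y)-i(x)$.
\end{proof}

The last result contains Propositions 17 and 21 and Theorem 22 of Bubboloni and Gori (2018).

\begin{theorem}\label{borda}
Let $N=(V,A,c)\in\mathcal{N}$ satisfy one of the following conditions:
\begin{itemize}
\item[(a)] $N$ is balanced, that is, there exists $k\in\mathbb{N}_0$ with $c(u,v)+c(v,u)=k$ for all $(u,v)\in A$;
\item[(b)] there exist $\omega:V\to\mathbb{N}_0$ and $a,b,l\in\mathbb{N}_0$, with $a>(n-1)b$ or $b>(n-1)a$, such that $c(u,v)=a\omega(u)+b\omega(v)+l$ for all $(u,v)\in A$.
\end{itemize}
Then $\mathfrak{F}(N)=\mathfrak{B}(N)=\widehat{\mathfrak{B}}(N)$. In particular, that happens if $c(u,v)$ depends only on $u$ or only on $v$.
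\end{theorem}

\begin{proof}
We check the assumption of Lemma \ref{sign}. Let $S\subseteq V$ have size $m$, with $1\le m\le n-1$. Under $(a)$, we have $c(S)=\sum_{u\in S}o(u)-k\binom{m}{2}$, so that $d_{xy}(U)=o(x)-o(y)$ for all $U$. Under $(b)$, we have
\[
c(S)=a(n-m)\sum_{u\in S}\omega(u)+bm\sum_{v\notin S}\omega(v)+lm(n-m).
\]
Taking $m=|U|+1$, we get $d_{xy}(U)=\big(a(n-m)-bm\big)\big(\omega(x)-\omega(y)\big)$. The first factor is positive for all $m$ if $a>(n-1)b$, and negative for all $m$ if $b>(n-1)a$. The last statement is $(b)$ with $(a,b,l)=(1,0,0)$ or $(a,b,l)=(0,1,0)$.
\end{proof}

\vspace{8mm}
\noindent {\Large{\bf References}}
\vspace{2mm}

\noindent Belkin, A.R., Gvozdik, A.A., 1989. The flow model for ranking objects. Problems of Cybernetics, Decision Making and Analysis of Expert Information, Moscow, 109-117 (in Russian).
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2018. The flow network method. Social Choice and Welfare 51, 621-656. arXiv:1606.03898.
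\vspace{2mm}

\noindent Camps, R., Mora, X., Saumell, L., 2012. A continuous rating method for preferential voting: the complete case. Social Choice and Welfare 39, 141-170. arXiv:0912.2190.
\vspace{2mm}

\noindent Cheng, C.K., Hu, T.C., 1991. Ancestor tree for arbitrary multi-terminal cut functions. Annals of Operations Research 33, 199-213.
\vspace{2mm}

\noindent Dubois, D., Fargier, H., Prade, H., 1996. Refinements of the maximin approach to decision-making in a fuzzy environment. Fuzzy Sets and Systems 81, 103-122.
\vspace{2mm}

\noindent Ford, L.R., Fulkerson, D.R., 1962. {\it Flows in Networks}. Princeton University Press.
\vspace{2mm}

\noindent Fortemps, P., Pirlot, M., 2004. Conjoint axiomatization of Min, DiscriMin and LexiMin. Fuzzy Sets and Systems 148, 211-229.
\vspace{2mm}

\noindent Gomory, R.E., Hu, T.C., 1961. Multi-terminal network flows. Journal of the Society for Industrial and Applied Mathematics 9, 551-570.
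\vspace{2mm}

\noindent Gvozdik, A.A., 1987. Flow interpretation of the tournament model for ranking. Abstracts of the VI-th Moscow Conference of young scientists on cybernetics and computing, Moscow, p. 56 (in Russian).
\vspace{2mm}

\noindent Hassin, R., 1988. Solution bases of multiterminal cut problems. Mathematics of Operations Research 13, 535-542.
\vspace{2mm}

\noindent Orlovsky, S.A., 1978. Decision-making with a fuzzy preference relation. Fuzzy Sets and Systems 1, 155-167.
\vspace{2mm}

\noindent Schulze, M., 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. Social Choice and Welfare 36, 267-303.

\end{document}
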